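# A Tight Polynomial Lower Bound for Adaptation via Preference-Order-Preserving Task Embedding under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast a preference-order-preserving task embedding allows an agent to adapt from human feedback. The framework POEM (Xu & Zhu, 2025) compares the optimal policies of two candidate tasks in each query, and in its analysis every exact query halves the candidate set. We show that the achievable worst-case rate is polynomial. For each embedding dimension $d\ge3$, we construct a task family with a standard Gaussian reward embedding, a piecewise constant policy embedding and exact order preservation. On this family, any algorithm making $k$ comparisons of task-optimal policies misses the optimal policy with probability $\Omega(k^{-2/(d-2)})$. Over log-concave priors that are positive at the origin, the worst-case error is $\Omega(\min\{1,d\,k^{-2/(d-2)}\})$. The latter bound is tight up to an absolute constant. For every such prior and any $N$ policies, POEM's query rule, run with exact probabilities and an exact oracle, has error $O(d\,k^{-2/(d-2)})$ once $k\ge(Cd)^{d/2}\log N$, where $C$ is an absolute constant. No margin is assumed.

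## 1. Introduction

Meta-reinforcement learning (meta-RL) with adaptation from human feedback uses experience on earlier tasks to solve a new task from a few preference queries. Since a person must answer each query, the central quantity is the rate at which the error decreases with the number of queries.

Paper (Xu & Zhu, 2025) proposes POEM, which represents a task by a Gaussian latent vector and maps this vector to a reward embedding and a policy embedding. The inner product of the two reproduces each task's preference order over the task-optimal policies. During adaptation, POEM compares the pair of candidate policies that divides the remaining candidates most evenly. Theorem 2 of that paper states that $k$ exact queries raise the density at the true latent vector by a factor of $2^k$.

However, the regularity conditions of that theorem force all tasks to share one policy embedding (Proposition 1). It therefore does not determine what a Gaussian latent space and order preservation can deliver. Existing results on comparison queries do not determine this either. The lower bound of Kane et al. (2017) chooses the target adversarially. Known upper bounds depend on a margin, an accuracy parameter or the bit complexity, or they use a different model of randomness.

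**Main contribution.** We determine the optimal rate, as summarized in Table 1.

- From the lower bound perspective, one fixed task family with a standard Gaussian prior forces error $\Omega(k^{-2/(d-2)})$ for all $k$. Reaching a sufficiently small constant error therefore takes $2^{\Omega(d)}$ queries.
- From the algorithm perspective, the idealized query rule of POEM attains this exponent, after an initial period, on every finite policy set. It does so although it only compares policies of surviving candidates.
- From the dimension perspective, the two bounds match up to an absolute constant over log-concave priors.

For $d=5$, the latent dimension in the experiments of Xu & Zhu (2025), the rate is $k^{-2/3}$.

*Table 1. Worst-case probability of missing the optimal policy after $k$ exact comparisons among $N$ policies, for $d\ge3$. The constants $c$ and $C$ are absolute.*

| Prior | Any algorithm, $N\ge30^dk$ | POEM's rule, $k\ge(Cd)^{d/2}\log N$ |
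|---|---|---|
| Standard Gaussian | $\ge c\,k^{-2/(d-2)}$ | $\le Cd\,k^{-2/(d-2)}$ |
| Log-concave, positive at $0$ | $\ge c\min\{1,d\,k^{-2/(d-2)}\}$ | $\le Cd\,k^{-2/(d-2)}$ |

**Related works.** Appendix A discusses earlier results and the origin of the techniques used here.

## 2. Problem Statement

**Tasks and embeddings.** Tasks are indexed by $z\in\mathbb R^d$, and the new task is $Z\sim\mathcal N(0,I)$. Task $z$ has accumulated reward $J_z$ and optimal policy $\pi_z^*$. Following Xu & Zhu (2025), the maps $f_r,f_\pi:\mathbb R^d\to\mathbb R^d$ are preference-order-preserving if, for all $z,z',z''$,

$$\langle f_r(z),f_\pi(z')\rangle\ge\langle f_r(z),f_\pi(z'')\rangle\iff J_z(\pi^*_{z'})\ge J_z(\pi^*_{z''}).\tag{1}$$

We identify each task-optimal policy with its embedding, and write $X=f_\pi(\mathbb R^d)$ and $N=|X|$. The *prior* $\mu$ is the law of $W=f_r(Z)$. By (1), the optimal policy of the new task maximizes the *score* $\langle W,x\rangle$ over $x\in X$. We denote the maximizer by $x^*(W)$. It is almost surely unique, since $X$ will be countable and $\mu$ will have a density.

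A *log-concave prior* always means one with a log-concave density that is positive at the origin. Every invertible affine $f_r$ gives such a prior.

**Adaptation from human feedback.** The algorithm knows the task family but observes no rewards. It adaptively selects $k$ pairs $x,y\in X$, learns which member of each pair has the higher score, and outputs $\hat x\in X$. Its *error* is $\Pr[\hat x\ne x^*(W)]$, taken over the task and the algorithm's randomness.

**Regularity of the embeddings.** Assumption 1 of Xu & Zhu (2025) also requires that $f_r$ be a bijection and that $f_r^{-1}$ and $f_\pi$ be Lipschitz. These conditions leave nothing to adapt.

**Proposition 1.** *If (1) holds, $f_r$ is a bijection with a continuous inverse, and $f_\pi$ is continuous, then $f_\pi$ is constant.*

Appendix B.1 gives the proof. We therefore drop the continuity of $f_\pi$. This is natural in a finite MDP with shared dynamics, where deterministic optimal policies have only finitely many occupancy measures.

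## 3. Method Overview

Each query cuts the cone of surviving candidates by a hyperplane through the origin. The analysis has two parts: (i) a task family in which every cut is shallow where it matters, and (ii) a bound on the harm that shallow cuts can do.

In part (i), the available hyperplanes are nearly tangent to one round cone. A task just outside this cone agrees with the tasks inside on almost every comparison, yet it has a different optimal policy.

In part (ii), we consider the moments at which no query is balanced. The candidates that disagree with the majority then lie in a union of small caps of a convex set, and convexity forces this union to have small mass. The algorithm removes it at a polynomial rate, and a typical task passes through only a constant number of such slow phases.

## 4. Lower Bound for Preference-Order-Preserving Embedding

The construction rests on two insights.

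**Insight 1.** Property (1) allows policy embeddings of very different lengths. If $\|x\|\gg\|y\|$, comparing $x$ with $y$ usually reveals only the sign of $\langle W,x\rangle$. This separation of scales is due to Kane et al. (2017).

**Insight 2.** A shell of relative width $h$ around a suitable round cone has Gaussian mass of order $h$. A tangent hyperplane cuts off only a fraction of order $h^{(d-2)/2}$ of this shell. Hence $k$ queries cannot inspect a shell of width about $k^{-2/(d-2)}$.

Let $n=d-1$. Choose unit vectors $v_1,v_2,\ldots\in\mathbb R^n$ so that each is as far as possible from the set of its predecessors. Define

$$x_0=0,\qquad x_i=\lambda_i\left(-1,\ v_i/\sqrt n\right),\qquad\lambda_i=2^{-i^2-7i}\quad(i\ge1),$$

and let $X_N=\{x_i:0\le i<N\}$, where $N=\infty$ is allowed. Each $X_N$ is compact.

The MDP has one decision state with action set $X_N$, followed by an absorbing state with zero reward. Action $x$ earns $\psi(\langle f_r(z),x\rangle)$ in task $z$, where $\psi:\mathbb R\to[0,1]$ is any strictly increasing function. Let $f_\pi(z)$ be an optimal action. Then (1) holds exactly. Trajectories are deterministic, so trajectory preferences agree with (1) as well.

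**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $k\ge1$ and $30^dk\le N\le\infty$, and consider the task family above.*

*(a) If $f_r$ is the identity, every algorithm with $k$ queries has error at least $c\,k^{-2/(d-2)}$.*

*(b) There is a log-concave prior, depending only on $d$ and $k$, under which every algorithm with $k$ queries has error at least $c\min\{1,d\,k^{-2/(d-2)}\}$.*

*If $\psi(t)=\frac12\mathbb I[t>0]+\frac1{2(1+e^{-t})}$, the expected loss in accumulated reward is at least half of the respective bound.*

Appendix B.2 gives the proof. In part (a), the latent distribution is exactly Gaussian, $f_r$ is an isometry, the decoded policies are optimal, and the oracle makes no mistakes. The slow rate is therefore not caused by imperfect meta-training. With $N=\infty$, a single family serves for all $k$.

The error bounds hold for every $\psi$, whereas the statement about reward uses the jump in $\psi$. The score gaps in this family are very small, and the embedding in (1) does not record how much reward a small score gap represents.

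## 5. Optimal Adaptation from Human Feedback

Algorithm 1 is the adaptation procedure of POEM with an exact oracle. As in the analysis of Xu & Zhu (2025), sample counts are replaced by probabilities and the output comes from a random surviving candidate.

For a cone $V$, let $X(V)$ be the set of policies that are optimal on a subset of $V$ of positive mass. Two distinct policies $x,y\in X(V)$ divide $V$ according to the sign of $\langle w,x-y\rangle$. The part of smaller mass is the *minority side* of the pair, with ties broken arbitrarily.

**Algorithm 1** Adaptation by the most balanced comparison

1. Set $V=\mathbb R^d$.
2. Repeat $k$ times, doing nothing if $|X(V)|=1$:
   - Query the pair in $X(V)$ whose minority side has the largest mass.
   - Replace $V$ by the side that agrees with the answer.
3. Draw $W'\sim\mu(\cdot\mid V)$ and output $x^*(W')$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge3$, let $\mu$ be a log-concave prior, and let $X$ be any set of $N\ge2$ policies. If $k\ge(Cd)^{d/2}\log N$, then Algorithm 1 has error at most $Cd\,k^{-2/(d-2)}$.*

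Appendices B.3 and B.4 give the proof. The number of policies affects only the length of the initial period, and the score gaps play no role. Some condition on the prior is necessary: inequality (4) below gives error at least $1/2$ for a prior concentrated on a thin shell.

**Corollary 1.** *For all $d\ge3$ and $k\ge1$, the smallest error achievable with $k$ queries, in the worst case over log-concave priors and sets of at most $30^dk$ policies, is*

$$\Theta\left(\min\{1,\ d\,k^{-2/(d-2)}\}\right),$$

*with absolute implied constants.*

The number of policies disappears if the output is judged by its *relative rank*, the fraction of policies in $X$ with a strictly higher score. Blind search, which keeps the best of $k+1$ random policies, has expected relative rank at most $1/(k+2)$. The next corollary shows how much the embedding improves on this.

**Corollary 2.** *Fix $d\ge3$ and let the prior be standard Gaussian. As $k\to\infty$, the smallest expected relative rank achievable with $k$ queries, in the worst case over all finite policy sets, is $\Theta(k^{-1-2/(d-2)})$. The implied constants depend on $d$.*

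Both corollaries are proved in Appendix B.5.

## 6. Conclusion

A Gaussian latent space and exact order preservation do not guarantee exponentially fast adaptation from comparisons of task-optimal policies. For $d\ge3$, the optimal worst-case exponent is $2/(d-2)$, and POEM's idealized query rule attains it on finite policy sets. Two questions remain open. For the standard Gaussian prior alone, our bounds differ by a factor of order $d$. We also do not know whether the factor $(Cd)^{d/2}$ in Theorem 2 must multiply $\log N$.

# Appendix

## A. Related works

**Comparison queries with a worst-case target.** Kane et al. (2017) show that labeling $N$ points in $\mathbb R^3$ can require $\Omega(N)$ label and comparison queries. Their argument uses finitely many specially chosen targets and gives no rate under a Gaussian prior. For vectors of norm at most one, Zhang et al. (2023) find an item with score within $\varepsilon$ of the best using $O(d\log^2(d/\varepsilon)\log N)$ comparisons. Cohen-Addad et al. (2025) find the exact optimum under bounded conic dimension, for example under bounded bit complexity. Property (1) supplies neither a useful value of $\varepsilon$ nor such a bound.

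**Greedy splitting and random targets.** Choosing the most balanced query is a classical rule in active learning (Tong & Koller, 2001). Dasgupta (2004) and Gonen et al. (2013) bound its cost relative to the best strategy for the given pool, whereas Theorem 2 gives an absolute rate for every finite policy set. Jamieson & Nowak (2011) study targets drawn uniformly from the realizable rankings. That distribution depends on the items and can be far from log-concave.

**Caps of convex bodies.** Lower bounds from points on a sphere appear in Dasgupta (2004) and Hopkins et al. (2020) for label queries. In the latter work the data are random, the target is adversarial, and comparisons remove the polynomial barrier. Theorem 1 shows that the barrier persists when the target is random and the items are adversarial. Our exponent is the one for approximating a $(d-1)$-dimensional convex body by polytopes (Dudley, 1974).

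Lemma 1 below is the classical bound on the union of small caps (Bárány & Larman, 1988). Sharma (2026, Lemma 5.5) gives a related estimate for halfspaces through the origin, with a dimension-dependent constant. We prove the versions we use because Corollary 1 needs a constant that is linear in $d$.

## B. Analysis and Proof

Throughout, $n=d-1\ge2$ and $\beta=2/(d-2)\le2$. Volume is denoted by $|\cdot|$, and $\omega_m$ is the volume of the unit ball in $\mathbb R^m$. Note that $\omega_n\le2\omega_{n-1}$.

### B.1. Regularity of the embeddings

*Proof of Proposition 1.* The map $g=f_\pi\circ f_r^{-1}$ is continuous. By (1) and the optimality of $\pi_z^*$, we have $\langle w,g(tw)-x\rangle\ge0$ for all $w\in\mathbb R^d$, $t>0$ and $x\in X$. Letting $t\to0$ gives $\langle w,g(0)-x\rangle\ge0$ for every $w$. Hence $x=g(0)$. □

The conclusion also holds if (1) is assumed only on a dense set of latent vectors. Indeed, $f_r$ is continuous by invariance of domain, so the inequality used above extends by continuity.

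### B.2. Lower bound

*Proof of Theorem 1.*

**Step 1: caps and nets.** Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. For a unit vector $v$ and $0<\delta\le1$,

$$(\delta/5)^{n-1}\le\sigma\{\theta:\|\theta-v\|\le\delta\}\le\delta^{n-1}.\tag{2}$$

To see this, project the cap onto $v^\perp$. The image is a ball of radius between $\sqrt3\delta/2$ and $\delta$, and the projection reduces area by a factor between $1$ and $2$. The area of the sphere lies between $2\omega_{n-1}$ and $2n\omega_{n-1}\le4^{n-1}\omega_{n-1}$. This proves (2).

If $v_1,\ldots,v_m$ do not form a $\delta$-net, then their pairwise distances exceed $\delta$, by the way they were chosen. The caps of radius $\delta/2$ around them are then disjoint, so $m<(10/\delta)^{n-1}$.

Put $h=\frac14(8k)^{-\beta}$. Then

$$k^{-\beta}/256\le h\le1/4,\qquad(2\sqrt h)^{n-1}=1/(8k).$$

For $\delta=\sqrt{h/2}$ we have $(10/\delta)^{n-1}=8k(10\sqrt8)^{d-2}\le N-1$. Hence the vectors $v_i$ with $i<N$ form a $\sqrt{h/2}$-net.

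**Step 2: scores.** For $w$ with first coordinate $w_0>0$, write $w=w_0(1,\sqrt n\,\rho\,\theta)$, where $\rho\ge0$ and $\|\theta\|=1$. Then

$$\langle w,x_i\rangle=w_0\lambda_i\left(\rho\langle\theta,v_i\rangle-1\right),\qquad i\ge1.\tag{3}$$

The action $x_0$ is optimal when $\rho<1$. When $\theta=v_i$ and $\rho$ is slightly larger than $1$, the action $x_i$ beats all other actions by a positive gap. So every action is optimal on an open set of vectors $w$, and the policy set is exactly $X_N$ for both priors in Step 5.

Define the shell

$$A=\{w:w_0>0,\ 1+h/2\le\rho\le1+h\}.$$

For $w\in A$, Step 1 provides an index $i<N$ with $\langle\theta,v_i\rangle\ge1-h/4$. Since $(1+h/2)(1-h/4)>1$, the optimal score is strictly positive on $A$.

**Step 3: a common order.** Let $\epsilon_i=\lambda_{i+1}/\lambda_i=4^{-i-4}$. Let $B_i$ be the cap around $v_i$ of radius $\max\{2\sqrt h,2^{-i-2}\}$. If $w\in A$ and $\theta\notin B_i$, then

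$$1-\langle\theta,v_i\rangle=\tfrac12\|\theta-v_i\|^2>\tfrac14\left(4h+4^{-i-2}\right)=h+4\epsilon_i.$$

Since $(\rho-1)\langle\theta,v_i\rangle\le h$, equation (3) gives $\langle w,x_i\rangle<-4w_0\lambda_{i+1}$. For every $j>i$, it also gives $|\langle w,x_j\rangle|\le3w_0\lambda_{i+1}$. Therefore $x_i$ loses to $x_0$ and to every $x_j$ with $j>i$.

**Step 4: indistinguishability.** Fix the random choices of the algorithm, and run it on answers given by the order

$$x_1\prec x_2\prec x_3\prec\cdots\prec x_0.$$

Let $I$ contain the index of the loser of each query, and also the index of the output if it is nonzero. Then $|I|\le k+1$, and (2) gives

$$\sigma\Big(\bigcup_{i\in I}B_i\Big)\le\frac{k+1}{8k}+\sum_{i\ge1}2^{-i-2}\le\frac12.$$

Take $w\in A$ with $\theta$ outside this union. By Step 3, its true answers agree with this run, so the algorithm returns the same output, and that output has score at most $0$. By Step 2, the optimal score is positive.

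Suppose that, given $w_0>0$, the prior makes $\theta$ uniform and independent of $(w_0,\rho)$. Averaging over the random choices of the algorithm gives

$$\Pr\left[\langle W,\hat x\rangle\le0<\langle W,x^*(W)\rangle\right]\ge\mu(A)/2.\tag{4}$$

On this event the output is wrong. For the function $\psi$ in the theorem, it also loses reward at least $1/2$.

**Step 5: the mass of the shell.** Both priors below satisfy the condition of Step 4.

For (a), write $W=(W_0,\widetilde W)$ and $\xi=\|\widetilde W\|/\sqrt n$. Markov's inequality gives $\Pr[\xi>2]\le1/4$. The Chernoff bound for a chi-squared variable gives $\Pr[\xi<1/2]\le(e^{3/4}/4)^{n/2}<0.53$. Hence $\xi\in[1/2,2]$ with probability at least $1/5$.

Given such a value of $\xi$, we have $W\in A$ exactly when

$$\frac{\xi}{1+h}\le W_0\le\frac{\xi}{1+h/2}.$$

This interval has length at least $h/6$. It lies in $[0,2]$, where the standard normal density exceeds $1/20$. Thus $\mu(A)\ge h/600$.

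For (b), choose $f_r$ so that $W$ is uniform on the convex body

$$\{(w_0,\widetilde w):0\le w_0\le1,\ \|\widetilde w\|\le(1+h)\sqrt n\,w_0\}.$$

This is a log-concave prior, and it makes $\rho\theta$ uniform on the ball of radius $1+h$ in $\mathbb R^n$. Thus

$$\mu(A)=1-\left(\frac{1+h/2}{1+h}\right)^n\ge1-e^{-nh/3}.$$

Both claims follow from (4) and $h\ge k^{-\beta}/256$. □

### B.3. The union of small caps

We use two published results.

**Fact 1** (Groemer, 1974). Among convex bodies of a given volume in $\mathbb R^n$, balls minimize the expected volume of the convex hull of $m$ independent uniform points.

**Fact 2** (Ball, 1988; see Brazitikos et al., 2014, Section 2.5, for densities that are not even). If $f$ is a log-concave density on $\mathbb R^d$ with $f(0)>0$, then the set

$$K_f=\Big\{x:d\int_0^\infty t^{d-1}f(tx)\,dt\ge1\Big\}$$

is convex.

The set $K_f$ contains the origin. Integration in polar coordinates gives $|K_f\cap E|=\int_Ef$ for every measurable cone $E$.

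**Lemma 1.** *Let $D\subset\mathbb R^n$ be a convex body. If each of finitely many halfspaces contains at most a fraction $a>0$ of the volume of $D$, then their union contains at most a fraction $500n\,a^{2/(n+1)}$.*

*Proof.* The claim is trivial if $a>1/2$. Otherwise, draw $m=\lfloor1/(2a)\rfloor\ge1/(4a)$ uniform points from $D$. Each of the halfspaces contains no sample with probability at least $1-ma\ge1/2$. So each point of the union lies outside the convex hull of the samples with probability at least $1/2$. By Fact 1, the fraction to be bounded is at most twice the expected fraction of the unit ball that is missed by the hull of $m$ uniform points.

Take a point $y$ of the unit ball with $\|y\|=1-t$ and $0<t<1$. Consider the cylinder centered at $y$ with radial axis, height $t$ and radius $\sqrt{t/2}$. It lies in the ball because $(1-t/2)^2+t/2\le1$. Its relative volume is at least $(t/2)^{(n+1)/2}$.

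Orthogonal coordinates centered at $y$, with one radial axis, divide the cylinder into $2^n$ congruent parts. Each part has relative volume at least $p=2^{-n}(t/2)^{(n+1)/2}$. If every part contains a sample, then $y$ lies in the hull. So $y$ is missed with probability at most

$$2^n(1-p)^m\le\frac{2^n}{mp}\le\left(\frac{t_0}{t}\right)^{(n+1)/2},\qquad t_0=32m^{-2/(n+1)}.$$

For a uniform point $y$, the density of $t$ is at most $n$. The expected missed fraction is therefore at most

$$n\int_0^\infty\min\{1,(t_0/t)^{(n+1)/2}\}\,dt\le3nt_0.$$

Finally, $6nt_0\le192n(4a)^{2/(n+1)}\le500n\,a^{2/(n+1)}$. □

**Lemma 2.** *Let $\mu$ be a log-concave prior, and let $V$ be a convex cone with $\mu(V)>0$. Let $U$ be a finite union of halfspaces $H$, each bounded by a hyperplane through the origin and satisfying $\mu(V\cap H)\le a\,\mu(V)$, where $a>0$. Then*

$$\mu(V\cap U)\le G\,a^{2/d}\mu(V),\qquad G=16000\,d.$$

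*Proof.* Let $f$ be the density of $\mu$, and let $K$ be the closure of $K_f\cap V$. It is convex and has finite positive volume, so it is a convex body. It contains the origin, and $|K\cap E|=\mu(V\cap E)$ for all measurable cones $E$. It remains to bound $|K\cap U|/|K|$, which is unchanged by invertible linear maps.

Choose $d$ points of $K$ with the largest absolute determinant, and map them to the standard basis. Then $K\subseteq[-1,1]^d$ by Cramer's rule. Also $|K|\ge1/d!$, because $K$ contains the standard simplex.

For each facet $F$ of the cube and each $j\ge1$, define

$$D_{F,j}=F\cap2^{j/d}K,\qquad P_{F,j}=\{ty:y\in D_{F,j},\ 0\le t\le2^{-j/d}\}.$$

Each $D_{F,j}$ is convex. For $y\in F$, let $R(y)=\max\{t\ge0:ty\in K\}\le1$. Then $y\in D_{F,j}$ exactly when $2^{-j}\le R(y)^d$. For every measurable cone $E$,

$$|P_{F,j}\cap E|=\frac{2^{-j}}d\operatorname{vol}_{d-1}(D_{F,j}\cap E),\qquad|K\cap E|=\frac1d\sum_F\int_{F\cap E}R(y)^d\,dy.\tag{5}$$

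For $b\in[0,1]$, the sum $\sum_{j\ge1}2^{-j}\mathbb I[2^{-j}\le b]$ lies in $[b,2b]$. Hence

$$|K\cap E|\le\sum_{F,j}|P_{F,j}\cap E|\le2|K\cap E|.\tag{6}$$

Put $p_{F,j}=|P_{F,j}|/|K|$ and discard the terms equal to zero. By (6), $\sum p_{F,j}\le2$. By (5),

$$p_{F,j}\le(d-1)!\,2^{d-1-j}\le2^{d^2-j}.$$

Since $P_{F,j}\subseteq K$, each halfspace contains at most a fraction $a/p_{F,j}$ of $P_{F,j}$. By (5), the same holds for $D_{F,j}$. Applying Lemma 1 to $D_{F,j}$, which has dimension $d-1$, and using (5) and (6), we obtain

$$\frac{|K\cap U|}{|K|}\le500\,d\,a^{2/d}\sum_{F,j}p_{F,j}^{1-2/d}.$$

There are at most $4d^3$ terms with $j\le2d^2$. By Hölder's inequality they contribute at most $(4d^3)^{2/d}2^{1-2/d}<29$. Since $1-2/d\ge1/3$, the other terms contribute at most

$$2d\,2^{-d^2/3}\sum_{i\ge1}2^{-i/3}<3.$$

The sum is therefore at most $32$. □

### B.4. Performance guarantee

*Proof of Theorem 2.* The hyperplanes $(x-y)^\perp$, for distinct $x,y\in X$, divide $\mathbb R^d$ into at most $(\binom N2+1)^d\le N^{2d}$ cells. We discard the hyperplanes and all cells of zero mass. Every cone $V$ reached by the algorithm is then a union of cells, and $x^*(w)\in X(V)$ for all $w\in V$. Given the history, $W$ has law $\mu(\cdot\mid V)$.

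Let $U(V)$ be the union of the minority sides of all pairs in $X(V)$, and let $s(V)$ be the largest mass of such a side. If $|X(V)|=1$, put $U(V)=\emptyset$ and $s(V)=0$. Lemma 2 gives

$$\mu(U(V))\le G\,\mu(V)^{1-2/d}s(V)^{2/d}.\tag{7}$$

All candidates in $V\setminus U(V)$ rank $X(V)$ identically, so they share an optimal policy. The vectors $W$ and $W'$ have the same conditional law given the history. Hence, for the final cone $V_{\rm fin}$,

$$\Pr[x^*(W')\ne x^*(W)]\le2\Pr[W\in U(V_{\rm fin})].\tag{8}$$

**Step 1: fast steps and slow phases.** Let $\alpha=(4G)^{-d/2}$. We divide the run as follows. Suppose that no phase is in progress.

- If $s(V)>\alpha\mu(V)$, the next step is *fast*. Either answer multiplies $\mu(V)$ by at most $1-\alpha$.
- Otherwise a *phase* begins. It continues up to and including the first minority answer. Idle steps count as majority answers.

**Step 2: one phase.** Suppose that a phase begins at $V_0$. Let $V_t$ be the cone reached after $t$ consecutive majority answers, and put

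$$U_t=U(V_t),\qquad u_t=\mu(U_t)/\mu(V_0).$$

By (7), $u_0\le1/4$. The set $Q=V_0\setminus U_0$ therefore carries at least three quarters of the mass of $V_0$. It lies on one side of every pair in $X(V_0)$.

If $Q\subseteq V_t$, then for every pair in $X(V_t)\subseteq X(V_0)$ the majority side in $V_t$ is the side containing $Q$. Hence $Q\subseteq V_{t+1}$. By induction, no pair ever switches its minority side, and so $U_{t+1}\subseteq U_t\cap V_{t+1}$. In particular, the phase can end only if $W\in U_0$, which has conditional probability at most $1/4$.

Passing from $V_t$ to $V_{t+1}$ removes a subset of $U_t$ of mass $s(V_t)$. By (7) and $\mu(V_t)\le\mu(V_0)$,

$$u_{t+1}\le u_t-(u_t/G)^{d/2}.$$

Let $q=(d-2)/2=1/\beta\ge1/2$. As long as $u_{t+1}>0$, the convexity of $u\mapsto u^{-q}$ gives

$$u_{t+1}^{-q}\ge u_t^{-q}+q\,u_t^{-q-1}(u_t-u_{t+1})\ge u_t^{-q}+\tfrac12G^{-d/2}.$$

Since $u_0\le1$, we get $u_t^{-q}\ge\frac12(t+1)G^{-d/2}$ whenever $u_t>0$. Thus, for all $t\ge0$,

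$$u_t\le G(2G)^\beta(t+1)^{-\beta}\le C_1d\,(t+1)^{-\beta}.\tag{9}$$

Here $C_1$ is absolute, because $(32000d)^{2/(d-2)}$ is bounded for $d\ge3$.

**Step 3: the whole run.** If at least $k/2$ steps are fast, then the cell of $W$ has mass at most $e^{-\alpha k/2}$. This event has probability at most $N^{2d}e^{-\alpha k/2}$.

Suppose instead that the phases contain more than $k/2$ steps and that $W\in U(V_{\rm fin})$. Put $a_j=k/(2j(j+1))$, so that $\sum_{j\ge1}a_j=k/2$. For some $j$, the $j$-th phase contains $\ell>a_j$ steps. We use the notation of Step 2 for this phase.

If the phase has ended, its last answer was a minority answer, so $W\in U_{\ell-1}$. If it has not ended, then $V_{\rm fin}=V_\ell$, so $W\in U_\ell$. The sets $U_t$ decrease and $\ell-1\ge\lfloor a_j\rfloor$. Hence $W\in U_{\lfloor a_j\rfloor}$ in both cases.

By Step 2, a $j$-th phase begins with probability at most $4^{1-j}$. Given the history at its start, (9) bounds the probability of $W\in U_{\lfloor a_j\rfloor}$ by $C_1d\,a_j^{-\beta}$. Using $\beta\le2$, we conclude that

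$$\Pr[W\in U(V_{\rm fin})]\le N^{2d}e^{-\alpha k/2}+C_1d\,k^{-\beta}\sum_{j\ge1}4^{1-j}\bigl(2j(j+1)\bigr)^2.\tag{10}$$

The series converges to an absolute constant.

**Step 4: the initial period.** Put $b=\alpha k$. The assumption on $k$ gives $b\ge(C/64000)^{d/2}\log N$. If $C$ is a sufficiently large absolute constant, each of

$$2d\log N,\qquad2\log b,\qquad2\log(1/\alpha)=d\log(64000d)$$

is at most $b/6$. Then $N^{2d}e^{-\alpha k/2}\le k^{-2}\le k^{-\beta}$. Combining this with (8) and (10), and enlarging $C$ if necessary, proves the theorem. □

### B.5. Minimax rates

*Proof of Corollary 1.* The lower bound is Theorem 1(b). If $k\ge(Cd)^{d/2}\log(30^dk)$, the upper bound is Theorem 2.

Otherwise $k\le(C_2d)^{d/2}$ for an absolute constant $C_2$. Indeed, $k/\log(30^dk)$ is increasing in $k$, and it exceeds $(Cd)^{d/2}$ at $k=(C_2d)^{d/2}$ when $C_2$ is large enough. In this case

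$$d\,k^{-\beta}\ge C_2^{-1}(C_2d)^{-\beta},$$

which is at least a positive absolute constant. The trivial error bound of $1$ then suffices. □

*Proof of Corollary 2.* For the lower bound, apply Theorem 1(a) with $N=30^dk$. A wrong output has relative rank at least $1/N$, so the expected relative rank is at least $c\,30^{-d}k^{-1-\beta}$.

For the upper bound, observe that for any fixed $w$, the best of $m$ independent uniform policies has expected relative rank at most $1/(m+1)$. This expectation is the probability that one further sample strictly beats all $m$ of them.

Draw $k^3$ uniform policies and run Algorithm 1 on the resulting set for $\lfloor k/2\rfloor$ steps. For large $k$, Theorem 2 shows that it misses the best sampled policy with probability $O(d\,k^{-\beta})$. Then compare its output successively with $\lceil k/2\rceil$ fresh uniform policies, always keeping the winner.

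If the first stage succeeds, the final policy is at least as good as the best of the $k^3$ samples. If it fails, the final policy is at least as good as the best fresh sample, and the fresh samples are independent of $W$ and of the failure. The expected relative rank is therefore at most

$$k^{-3}+O(d\,k^{-\beta})\cdot\frac2k=O(d\,k^{-1-\beta}).\qquad\square$$
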